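# Consumer Search with Chain Stores without a Common Reserve Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Stahl search model with chains of different sizes. Kuniavsky classified its equilibria assuming one reserve price for all sellers. Here that assumption is dropped: searchers recognize the chains they visit and search optimally after every history. Valuations are assumed to be high. For any number of chains and any sizes, there is an efficient equilibrium, in which every searcher buys at the first store, and all efficient equilibria are characterized. In them, profit per store is strictly decreasing in size. If sizes differ and the smallest chain is not unique, the smallest chains charge both the lowest and the highest prices. When sizes are sufficiently close, every equilibrium is efficient. When they are equal, Stahl's symmetric equilibrium gives the only equilibrium price distributions.

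## 1 Introduction

Costly search is a standard explanation for price dispersion among identical goods. In the model of Stahl [14], shoppers see all prices, while searchers pay for each price after the first. Kuniavsky [9] extended the model to chains: each seller sets one price for all her stores, and searchers meet sellers in proportion to their store numbers.

The main result of [9], its Theorem 2, concerns markets with at least two smallest chains. It states that all larger chains charge the reserve price with certainty, that the smallest chains compete below it, and that profit per store is the same for everyone. The theorem assumes a single reserve price, applied at every seller. Equilibria without such a price are left there as an open question.

This paper takes up that question for searchers who know which chain they have visited. For them a single reserve price is generally not optimal. Leaving a cheap chain is less attractive than leaving an expensive one, because the remaining chains are different. Each chain therefore has her own reserve price, which depends on the strategies of all her rivals.

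Under a lower bound on the valuation, the results are as follows:

1. With equal sizes, the equilibrium price distributions are unique. Neither symmetry nor the absence of search is assumed (Theorem 1).
2. With arbitrary sizes, an efficient equilibrium exists, and the efficient equilibria are characterized by a necessary and sufficient condition (Theorem 2).
3. In every efficient equilibrium, smaller chains earn strictly more per store and equal chains use the same strategy. If sizes differ and the smallest chain is not unique, only the smallest chains charge the highest price (Theorem 2 and Corollary 3.1).
4. With sufficiently similar sizes, all equilibria are efficient, so the characterization is complete (Theorem 3).

All equilibria in [9] are efficient, so Theorem 2 assumes less about behavior on the equilibrium path. It demands more off the path, where [9] uses anonymous beliefs and a reserve price fixed in advance. The differing conclusions reflect this change of solution concept. For sizes that are far apart, I do not settle whether inefficient equilibria also exist.

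The closest other work is by Astorne-Figari and Yankelevich [1], who solve the case of two unequal sellers with a reserve price for each. With three or more sellers, a searcher's threshold also changes along his search, and looking one visit ahead is no longer optimal. Kuniavsky [10] describes the asymmetric reserve price equilibria for equal sizes, and in [11] derives a reserve price from a condition on behavior near mass points. Janssen, Parakhonyak and Parakhonyak [7] obtain equilibria without a reserve price from uncertainty about production costs, which is absent here.

With reserve prices held fixed, the pricing game below is a version of Varian's model of sales [15]. Its asymmetric equilibria are studied by Baye, Kovenock and de Vries [2] and by Myatt and Ronayne [12]. Johnen and Ronayne [8] show that consumers who see exactly two prices restore uniqueness. Theorem 1 obtains uniqueness without such consumers.

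Section 2 presents the model and the result for equal sizes. Sections 3 and 4 treat arbitrary and similar sizes. An example and a discussion follow, and the longer proofs are in the appendices.

## 2 Model

There are $n\ge2$ sellers of an identical good, produced at zero cost. Seller $i$ owns a share $w_i>0$ of the stores, called her size, and sets one price $p_i\in[0,M]$. The *original* model has $w_i=1/n$. The *extended* model allows any sizes summing to one.

There is a unit mass of buyers, each of whom buys one unit and values it at $M$. A fraction $\mu\in(0,1)$ are shoppers, who buy at the lowest price. The others are searchers. A searcher's first visit is free, and each further visit costs $c>0$. Each visit is to an unvisited seller, drawn with probability proportional to size. Recall is free and ties are broken uniformly. The mass of searchers who start at seller $i$ is $s_i=(1-\mu)w_i$.

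As in [9], the valuation is large. Throughout the paper,
$$M>c+\frac{(n-1)c}{\psi},\qquad \psi=1+\frac{1-\mu}{\mu}\ln(1-\mu)>0 .$$

A strategy $F_i$ is any probability distribution on $[0,M]$. Its support has minimum $\ell_i$ and maximum $\bar p_i$, and $L=\min_i\ell_i$. Write
$$G_i(p)=\Pr(p_i\ge p),\qquad \alpha_i(p)=\prod_{j\ne i}G_j(p),\qquad b_i(x)=\mathbb E(x-p_i)^+=\int_0^x(1-G_i(p))\,dp .$$
Expected profit is $\pi_i$. The ratio $u_i=\pi_i/s_i$ is proportional to profit per store.

### 2.1 Reserve Prices and Knowledge

A searcher knows the sizes and recognizes the sellers he has visited. After any history, he believes that the unvisited sellers draw independently from their equilibrium distributions.

Let $A$ be the set of unvisited sellers and $x$ the best price he holds. Let $C_A(x)$ be his least expected outlay if he continues, and $V_A(x)$ his least expected outlay overall. Then $V_\emptyset(x)=x$ and
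$$C_A(x)=c+\sum_{l\in A}\frac{w_l}{\sum_{k\in A}w_k}\,\mathbb E\,V_{A\setminus l}(\min\{x,p_l\}),\qquad V_A(x)=\min\{x,C_A(x)\}. \tag{1}$$

By induction these functions are nondecreasing, concave and 1-Lipschitz. Also, $C_A$ is bounded and $C_A(0)=c$. So the convex function $x-C_A(x)$ has a unique zero $R_A\ge c$, at which it changes sign. The searcher stops if $x<R_A$ and continues if $x>R_A$. Put $R_\emptyset=\infty$. The same induction shows that $C_A$, and hence $R_A$, is continuous in the sizes and under weak convergence of the strategies.

A searcher holding $x\le R_A$ has no plan, randomized or not, whose expected saving exceeds its expected cost. For the plan of a single visit this says
$$\sum_{l\in A}w_l\,(b_l(x)-c)\le0\qquad\text{if }x\le R_A. \tag{2}$$

Write $-i$ for the set of all sellers but $i$, and $-ij$ for all but $i$ and $j$. The **reserve price of seller $i$** is $r_i=R_{-i}$. Put $P_i=\min\{r_i,M\}$.

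### 2.2 Game Structure

Sellers draw their prices simultaneously. Then shoppers buy and searchers search.

**Definition 2.1.** An *equilibrium* is a profile $F=(F_1,\dots,F_n)$ together with a search rule, such that the rule is optimal after every history and each $F_i$ maximizes expected profit. Behavior at indifference is unrestricted. The equilibrium is *efficient* if searchers stop at their first store with probability one.

Search costs are the only loss of surplus, so the efficient equilibria are exactly the socially optimal ones.

### 2.3 Results

**Theorem 1.** In the original model an equilibrium exists. Every equilibrium is efficient, and every seller uses Stahl's distribution
$$F^*(p)=1-\left[\frac{1-\mu}{n\mu}\left(\frac{r^*}{p}-1\right)\right]^{1/(n-1)},\qquad \frac{(1-\mu)r^*}{1+(n-1)\mu}\le p\le r^*,$$
where
$$r^*=c\left(1-\int_0^1\frac{dv}{1+\frac{n\mu}{1-\mu}v^{n-1}}\right)^{-1}.$$

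The symmetric equilibrium is known from [14], and in this unit demand form from [6]. The new statement is that there is no other. In particular, the asymmetric equilibria of [9, 10] disappear once searchers recognize sellers. The proof is given in Section 4.

## 3 Extended Model

### 3.1 The Capped Game

Given caps $P_1,\dots,P_n$, consider the following game without search. Seller $i$ chooses a price in $[0,P_i]$. She sells to $s_i$ captive buyers, and also to the shoppers if she is cheapest. The theorems of [9] describe this game when all caps are equal.

**Definition 3.1.** A profile $F$ is *consistent* if it is a Nash equilibrium of the capped game whose caps $P_i=\min\{r_i,M\}$ are computed from $F$ by (1).

In the search game a seller may also price above her cap. She then keeps the searchers who leave, find nothing better and return, and she may still sell to shoppers. The main step in the next theorem is that this never pays at a consistent profile.

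### 3.2 Results

**Theorem 2.** For any sizes, an efficient equilibrium exists. A profile is played in an efficient equilibrium if and only if it is consistent. With $T=\min_i r_i$, every efficient equilibrium has the following form.

1. We have $0<L<T=\min_i\bar p_i$, and $r_i<M$ for all $i$. Each $F_i$ consists of an atomless part on $[L,T]$ and a mass point at $r_i$, either of which may be absent. Every open subinterval of $[L,T]$ meets the supports of at least two sellers.
2. All sellers but at most one have $u_i=r_i$. An exceptional seller has $u_i>r_i$ and never prices above $T$.
3. Profit per store is strictly decreasing in size: $w_i>w_j$ implies $u_i<u_j$.
4. Sellers of equal size use the same distribution.
5. If $L$ is in the support of a seller, it is in the support of every smaller seller.

The proof is in Appendix B. The first corollary concerns the setting of Theorem 2 of [9].

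**Corollary 3.1.** Suppose that the sizes are not all equal and the smallest seller is not unique. In every efficient equilibrium, the smallest sellers have $L$ in their support, and they have a mass point strictly above every price of every larger seller. If there are just two sizes, each shared by at least two sellers, the large sellers have no mass point.

*Proof.* The claim about $L$ follows from parts 4 and 5. The smallest sellers have the same distribution, profit and reserve price, so by part 2 each has $u_i=r_i$. For a larger seller $l$, part 3 gives $\bar p_l\le r_l\le u_l<r_i$. In particular $r_i>T$.

If the smallest sellers had no mass point, each would have $\bar p_i=T$ and $\alpha_i(T)=0$. Then $u_i=T$, a contradiction.

With two sizes, the large sellers have reserve price $T$. A mass point there would be shared by all of them. They would then tie for the shoppers with positive probability, and undercutting would pay. ∎

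**Corollary 3.2.** If all sellers have the same highest price in an efficient equilibrium, then at least $n-1$ sellers have the same size.

*Proof.* That price is $T$, and $u_i>T$ requires $\alpha_i(T)>0$. If two sellers had $u_i>T$, all sellers would have a mass point at $T$ and undercutting would pay. So at least $n-1$ sellers have $u_i=T$, and part 3 applies. ∎

## 4 Firms of Similar Size

When the sizes are close, efficiency need not be assumed.

**Theorem 3.** There is $\varepsilon_0>0$, depending on $n,\mu,c$ and $M$, such that every equilibrium is efficient whenever $\max_iw_i\le(1+\varepsilon_0)\min_iw_i$.

The proof is in Appendix C.

*Proof of Theorem 1.* By Theorems 2 and 3, an equilibrium exists and every equilibrium is efficient and symmetric. The common support is $[L,T]$, and $u_i=r_i=T$. Undercutting excludes a mass point. The indifference condition $p(s_i+\mu G_i(p)^{n-1})=s_iT$ gives the form of $F^*$. With identical distributions, (1) shows that the reserve price solves $b_i(T)=c$, that is, $T-\mathbb Ep_i=c$. This gives $T=r^*$. ∎

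**Corollary 4.1.** As the sizes tend to $1/n$, the distribution functions of any sequence of equilibria converge uniformly to $F^*$.

*Proof.* By Theorems 2 and 3 the profiles are eventually consistent. By Lemma B.7 and Theorems 1 and 2, their only weak limit point is $(F^*,\dots,F^*)$. Compactness gives weak convergence, which is uniform because $F^*$ is continuous. ∎

Under a common reserve price, a chain slightly larger than two equal rivals stops mixing altogether [9]. Here she behaves almost exactly as they do.

## 5 Example

Take the market used in [9]: three sellers with $3$, $1$ and $1$ stores, and $\mu=1/6$. Then $(s_1,s_2,s_3)=(1/2,1/6,1/6)$. Let $a\approx0.162$ solve
$$\frac{a(4-a)}3=1-a-(1+a)\ln\frac2{1+a}.$$
A root exists because the two sides cross between $0.16$ and $0.17$. Put
$$T=\frac{3c}{a(4-a)}\approx4.83c,\qquad P=(1+a)T\approx5.61c .$$
The following profile is played in an efficient equilibrium:

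- The large seller charges $T$.
- Each small seller uses $F(p)=2-P/p$ on $[P/2,T)$ and puts the remaining mass $a$ on $P$.

First consider the reserve prices. Integration gives $b_2(T)=b_3(T)=c$, so $r_1=T$. A searcher who leaves a small seller holding $P$ gains nothing from going on after his next visit, since $P-T=3c/(4-a)<c$. That one visit saves
$$\tfrac34(P-T)+\tfrac14\bigl(c+(1-a)(P-T)\bigr)=c ,$$
so $r_2=r_3=P$.

Next consider the capped game. A small seller earns $P/6$ on $[P/2,T)$ and at $P$, and no more elsewhere. On $[P/2,T]$ the large seller earns $p/2+(P-p)^2/(6p)$. This is convex and equals $P/3<T/2$ at the left end, so $T$ is optimal. The profile is therefore consistent, and Theorem 2 applies.

In the profile of [9], all supports end at $P_M=c/(1-\ln2)\approx3.26c$. The calculation above with $a=0$ shows that a searcher who recognizes a small seller would accept any price up to $P_M+3c/4$. That seller would gain by raising her price.

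## 6 Discussion

### 6.1 Equilibrium Structure

A small chain has few searchers of her own, so discounts cost her little. This is the force identified in [9], and part 5 of Theorem 2 preserves it.

Optimal search adds a second force. A searcher who leaves a small chain is likely to meet a large one next, so he tolerates a high price. In the example this makes the small chains alternate between deep discounts and a price above that of the large chain.

By part 4, a searcher who knows the list of sizes needs to observe only the size of each chain he visits in order to play these equilibria.

### 6.2 Future Research

Two questions remain open. The first is whether Theorem 3 holds for all sizes. The second is whether the efficient equilibrium is unique when sizes differ.

## Appendix A. The Searchers

Fix a profile $F$ and a seller $i$, and write $r=r_i$. The *plan of $i$* is the behavior of a searcher who has visited only $i$, holds the price $r$, and continues exactly when his best price is at least $R_A$. The plan *switches to $j$* if it ends with a purchase from $j$ at a price strictly below $r$. For $j\ne i$, define:

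- $\theta_j>0$, the probability of visiting $j$, and $\nu=\sum_j\theta_j\ge1$;
- $\sigma_j$, the probability of switching to $j$, and $\sigma=\sum_j\sigma_j$;
- $\Gamma_j=\mathbb E[(r-p_j)\mathbf 1\{\text{switch to }j\}]$.

The plan breaks even, and whether $j$ is visited is independent of $p_j$. Hence
$$\sum_j\Gamma_j=c\nu,\qquad \Gamma_j\le(r-\ell_j)^+\sigma_j,\qquad \Gamma_j\le\theta_jb_j(r),\qquad (r-L)\sigma\ge c\nu. \tag{3}$$

### A.1 Imitating the Plan

Searchers who start elsewhere can imitate this plan, and must not gain by doing so.

**Lemma A.1.** Let $j\ne i$.

(a) If $r\le x\le R_{-ij}$, then $\Gamma_j-c\theta_j\ge(x-r)(\sigma-\sigma_j)$.

(b) If $r\le x\le r_j$, then
$$\Gamma_j-c\theta_j+c\theta_j^*\ \ge\ (x-r)(\sigma-\sigma_j)+\beta_j\,b_i(x). \tag{4}$$
Here $\theta_j^*>0$ is the probability of an event $B_j$, and $\beta_j$ is the probability that $B_j$ occurs and the plan does not switch to a seller other than $j$. In particular, $\sigma-\sigma_j+\beta_j\ge\theta_j^*$. Moreover:

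- $\theta_j^*<\theta_j$ if $w_i<w_j$;
- $\theta_j^*\le(w_i/w_j)\theta_j$ if $w_i\ge w_j$;
- $B_j$ differs from the event "$j$ is visited" with probability at most $|w_i-w_j|/\max\{w_i,w_j\}$.

*Proof.* Generate the order of visits by independent exponential times $\tau_l$ with rates $w_l$, for $l\ne i$. Couple a further time $\tau_i$ with $\tau_j$ as follows. Take independent exponentials $\xi$ and $\xi'$ with rates $\min\{w_i,w_j\}$ and $|w_i-w_j|$, where $\xi'=\infty$ for equal sizes. The smaller seller gets $\xi$ and the larger gets $\min\{\xi,\xi'\}$. Let $B_j$ be the event that $\tau_i$ is no later than the plan's last visit.

Consider a searcher who has visited only $j$ and holds $x$. He runs the plan of $i$, but replaces its visit to $j$ by a free private draw from $F_j$. On $B_j$ he also visits $i$ at time $\tau_i$, without letting $p_i$ affect the plan. This is feasible: by lack of memory, his next real visit is always drawn from the unvisited sellers in proportion to size.

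If the plan switches to some $l\ne j$, he buys from $l$. Otherwise he pays $x$, or $p_i$ if he has seen it and it is lower. His expected gain is
$$(c\nu-\Gamma_j)+(x-r)(\sigma-\sigma_j)+\beta_jb_i(x)-c(\nu-\theta_j+\theta_j^*).$$
This cannot be positive, which proves (4). A searcher who has visited both $i$ and $j$ can do the same without the visit to $i$, which proves (a).

The event $B_j$ occurs whenever $\tau_i$ comes first, so $\theta_j^*>0$. If $w_i<w_j$, then $B_j$ implies that $j$ is visited, and the converse fails when $\xi'$ comes first and $\xi$ last. If $w_i\ge w_j$, then $B_j$ is independent of $\{\xi<\xi'\}$, an event of probability $w_j/w_i$, and the two together imply that $j$ is visited. Finally, $B_j$ and "$j$ is visited" coincide on $\{\xi<\xi'\}$. ∎

### A.2 Bounds on Reserve Prices

Put
$$\gamma=\frac cr\le1,\qquad W=\{l\ne i:b_l(r)<c\},\qquad \omega=\sum_{l\in W}\frac{w_l}{1-w_i}\,G_l(r).$$

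**Lemma A.2.** Suppose that $\bar p_l\le r_l$ for all $l$.

(a) If $j\ne i$ and $b_j(r)\le c$, then $r_j\le r+c$.

(b) $\nu\ge1+\omega$.

(c) If $k\ne i$ and $w_k\le w_i$, then $r_k\le r+c+r\omega$.

*Proof.* (a) We may assume $r_j>r$. We have $\Gamma_j\le c\theta_j$ and $b_i(r_j)\ge r_j-r$. So (4) gives $c\theta_j^*\ge(r_j-r)\theta_j^*$.

(b) For $l\in W$ we have $\Gamma_l<c\theta_l$, so $R_{-il}<r$ by Lemma A.1(a). The plan therefore makes a second visit whenever its first is to some $l\in W$ with $p_l\ge r$.

(c) Suppose $r_k=r+c+e$ with $e>0$. Then $k\notin W$ by (a). We bound the terms of (2) for $A=-k$ and $x=r_k$.

- For seller $i$, $b_i(x)-c\ge e\ge\gamma e$.
- For $l\notin W\cup\{i\}$, convexity and $b_l(0)=0$ give $b_l(x)\ge cx/r$. So $b_l(x)-c\ge\gamma e$.
- For $l\in W$, part (a) gives $p_l\le r+c$, and so $b_l(x)\ge e+c(1-G_l(r))$. Thus $b_l(x)-c\ge\gamma e-cG_l(r)$.

Hence $(1-w_k)\gamma e\le c(1-w_i)\omega$. Since $w_k\le w_i$, this gives $e\le r\omega$. ∎

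**Lemma A.3.** Suppose that $b_i\ge b_l$ everywhere for every $l$, and let $q>r$. Then $r_j<q$ for some $j\ne i$.

*Proof.* Let $z$ solve $b_i(z)=c$; this is Weitzman's index [16] for seller $i$. Since $b_l(z)\le c$ for all $l$, induction in (1) gives $V_A(x)=x$ for all $A$ and all $x\le z$. If $n=2$, then $r_j=z\le r<q$. Assume now that $n\ge3$.

For $x\ge z$ we have $V_A(\min\{x,p\})\le V_A(x)-(z-p)^+$, and so
$$c+\mathbb E\,V_A(\min\{x,p_i\})\le V_A(x).$$
This implies $V_{A\cup i}\le V_A$ for all $A\subseteq-i$, by induction on $|A|$. The claim is trivial where $V_A(x)=x$. Elsewhere $x>z$ and $V_A(x)=C_A(x)$. Then $C_{A\cup i}(x)$ is an average of the left side above and a term that is at most $C_A(x)$ by the induction hypothesis. In particular, $r_j\le R_{-ij}$ for all $j\ne i$.

Suppose that $R_{-ij}\ge q$ for all $j\ne i$. Then $C_{-i}(q)<q$ reads $\sum_{l\ne i}w_l(b_l(q)-c)>0$. The sum remains positive after deleting the seller $j$ with the least $b_j(q)$. This contradicts (2) for $A=-ij$. ∎

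## Appendix B. Extended Model Proofs

This appendix proves Theorem 2. In Lemmas B.1–B.5, $F$ is a consistent profile. Approaching $p$ from below shows that
$$\pi_i\ge p\,(s_i+\mu\alpha_i(p))\qquad\text{for all }p\le P_i. \tag{5}$$
The right side is upper semicontinuous and is at least the actual payoff at $p$. So equality holds on the whole support of $F_i$. Three consequences will be used repeatedly:

- $u_i\ge P_i>0$, and hence $L>0$.
- *No ties:* two sellers cannot share a mass point $p$ at which all $G_l(p)>0$. Their payoffs there would be below the right side of (5).
- Since $G_i(\ell_i)=1$, we have $\alpha_j(\ell_i)\ge\alpha_i(\ell_i)$. If $\alpha_i(\ell_i)>0$, then also $\ell_i\le P_j$, and so
$$\pi_j-s_j\ell_i\ \ge\ \pi_i-s_i\ell_i>0\qquad\text{for all }j. \tag{6}$$

### B.1 Mass Points and Supports

The first lemma adapts standard arguments for models of sales [2, 9] to unequal caps.

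**Lemma B.1.** Let $T=\min_iP_i$. Then $L<T=\min_i\bar p_i$. A mass point of $F_i$, or a point of its support above $T$, must equal $P_i$. Every open subinterval of $[L,T]$ meets at least two supports. At most one seller has $u_i>P_i$, and she has $\bar p_i=T$.

*Proof.* Let $t=\min_i\bar p_i\le T$. If $p>t$ is in the support of $F_i$, then $\alpha_i(p)=0$, so $p=u_i=P_i$.

Suppose that $i$ has a mass point at $p<P_i$. Then $\alpha_i(p)>0$, so no rival has a mass point at $p$. For each rival $j$, we have $p\le P_j$, and $\alpha_j$ jumps down just after $p$. By (5), her support misses an interval $(p,p+e)$. So $i$ can raise her price without losing sales, a contradiction.

Suppose that an open subinterval of $[L,T]$ meets only one support. That seller gains by raising her price within it. If it meets no support, the same holds for a seller at the highest support point below it, since there are no mass points below $T$. So it meets at least two supports. No support meets $(t,T)$, and therefore $t=T$.

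Suppose that $L=T$. If $T=M$, all sellers tie at $M$. Otherwise $T=r_i$ for some $i$, contrary to the last inequality in (3). So $L<T$.

Finally, $u_i>P_i$ requires $\bar p_i=T$ and $\alpha_i(T)>0$. Two such sellers would tie at $T$. ∎

**Lemma B.2.** $r_i<M$ for all $i$, so that $P_i=r_i$.

*Proof.* If $u_i=P_i$, then (5) gives $\alpha_i(p)\le\frac{1-\mu}\mu(P_i/p-1)$ for $p\le P_i$. A searcher who holds $P_i$ and visits all rivals of $i$ saves
$$\int_0^{P_i}(1-\alpha_i(p))\,dp\ \ge\ \int_{(1-\mu)P_i}^{P_i}\Bigl[1-\tfrac{1-\mu}\mu\bigl(\tfrac{P_i}p-1\bigr)\Bigr]dp=\psi P_i .$$
So $P_i\le(n-1)c/\psi<M$. An exceptional seller has $r_i\le c+\max_{l\ne i}P_l$ by (1), and this is also below $M$. ∎

These two lemmas give parts 1 and 2.

### B.2 Size and Profit

**Lemma B.3.** If $w_i\ge w_j$ then $u_i\le u_j$, strictly if $w_i>w_j$.

*Proof.* If $\alpha_i(\ell_i)>0$, then (6) reads $s_j(u_j-\ell_i)\ge s_i(u_i-\ell_i)>0$, and the claim follows.

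Otherwise $u_i=\ell_i=r_i$. If $r_j>r_i$, then $u_j>u_i$. If $r_j\le r_i$, apply Lemma A.1(b) to the plan of $j$, with $x=r_i$. That plan never switches to $i$, so $c(\theta_i^*-\theta_i)\ge(r_i-r_j)\sigma$. The left side is at most zero, and is negative if $w_j<w_i$. Since $\sigma>0$, we get $w_i=w_j$ and $u_i=r_i=r_j\le u_j$. ∎

**Lemma B.4.** If $w_i=w_j$ then $F_i=F_j$.

*Proof.* By Lemma B.3, $\pi_i=\pi_j$. Suppose that $G_i(p)>G_j(p)$ for some $p<T$. Let $p'$ be the least point of the support of $F_i$ with $p'\ge p$. Then $G_i(p')=G_i(p)>G_j(p')$.

If $\alpha_i(p')>0$, then $p'\le r_j$ and $\alpha_j(p')>\alpha_i(p')$, so $\pi_j>\pi_i$. Hence $\alpha_i(p')=0$, which gives $p'=r_i=u_i=u_j\ge r_j$. It follows that $G_i\ge G_j$ on $[p,\infty)$, strictly on $[p,T)$. By the same argument, the opposite strict inequality at a lower price would persist up to $T$. So $G_i\ge G_j$ everywhere.

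By induction in (1), replacing $i$ by $j$ in an unvisited set weakly lowers $V_A$. Also by induction, each $V_A$ is strictly increasing on $[0,T)$, because all $\bar p_l\ge T$. So the term for $j$ in $C_{-i}(r_j)$ is strictly below the term for $i$ in $C_{-j}(r_j)$. Hence $C_{-i}(r_j)<r_j$, that is, $r_i<r_j$. This contradicts $r_i\ge r_j$.

Thus $F_i$ and $F_j$ agree below $T$. Say $r_j\le r_i$. By Lemma B.1 they agree below $r_j$, so $C_{-i}(r_j)=C_{-j}(r_j)=r_j$. Hence $r_i=r_j$ and $F_i=F_j$. ∎

**Lemma B.5.** If $\ell_i=L$ and $w_j<w_i$, then $\ell_j=L$.

*Proof.* By (5), $\pi_j-s_jL\ge\mu L=\pi_i-s_iL$. Suppose that $\ell_j>L$. Then $\pi_j-s_j\ell_j>\pi_i-s_i\ell_j$, so (6) forces $\alpha_j(\ell_j)=0$. Thus $j$ charges $r_j=u_j$ with certainty.

Put $\phi=w_i/w_j>1$. The first inequality of the proof gives $r_j-L\ge\phi(r_i-L)$, so $r_j-r_i\ge(\phi-1)(r_i-L)>0$. The plan of $i$ never switches to $j$, and (4) and (3) give
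$$c(\phi-1)\theta_j\ge(r_j-r_i)\sigma\ge(\phi-1)c\nu .$$
But $\nu>\theta_j$, because the plan sometimes switches to another seller. This is a contradiction. ∎

These lemmas give parts 3–5.

### B.3 Prices above the Reserve Price

**Lemma B.6.** A profile is played in an efficient equilibrium if and only if it is consistent.

*Proof.* In an efficient equilibrium, $\bar p_i\le P_i$ and no searcher comes to $i$ from another seller. So her equilibrium profit, and her payoff at every price below $P_i$, are those of the capped game. Her capped payoff at $P_i$ is at most its limit from below. Hence the profile is consistent.

Conversely, let $F$ be consistent, and let searchers stop when indifferent. Prices up to $r_i$ earn their capped payoffs. It remains to exclude a deviation by $i$ to a price $q>r=r_i$. We use the notation of Appendix A.

Let $\rho$ be the probability that a searcher who leaves $i$ holding $q$ sees no lower price. The deviation earns at most $q(s_i\rho+\mu\alpha_i(q))$. Until he sees a price below $q$, this searcher continues whenever the plan of $i$ does. Hence $\rho\le1-\sigma\le1-\gamma$. Also, since $q>T$, every rival $k$ with $G_k(q)>0$ has $u_k=r_k\ge q$.

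*Case 1: $\alpha_i(q)=0$.* We must show that $q\rho\le u_i$. If no rival has $G_k(q)>0$, then $\rho=0$. If a larger rival has $G_k(q)>0$, then $q\le u_k\le u_i$. Otherwise Lemma A.2(c) gives $q\le r(1+\gamma)(1+\omega)$.

If $q\le r+c$, then $q\rho\le r(1+\gamma)(1-\gamma)\le u_i$.

If $q>r+c$, all sellers in $W$ price below $q$ by Lemma A.2(a). Each rival $l\notin W$ has $G_l(q)\le1-\gamma$, because $c\le b_l(r)\le r(1-G_l(r))$. The searcher's next visit alone gives $\rho\le(1-\omega)(1-\gamma)$. So $q\rho\le r\le u_i$.

*Case 2: $\alpha_i(q)>0$.* Here $\bar p_i=T$. We first show that some rival $k$ has $w_k\le w_i$. Suppose not. Take a rival $l$ and a price $p$ with $\ell_l<p\le T$. Let $p'$ be the least point of the support of $F_i$ with $p'\ge p$. By (6), $\pi_l-s_l\ell_l\le\pi_i-s_i\ell_l$. As $s_l>s_i$,
$$p'\mu\alpha_l(p')\le\pi_l-s_lp'\le\pi_i-s_ip'=p'\mu\alpha_i(p').$$
Cancelling the positive common factors gives $G_i(p)=G_i(p')\le G_l(p')\le G_l(p)$. The inequality $G_i(p)\le G_l(p)$ is trivial for $p\le\ell_l$ and for $p>T$. So $b_i\ge b_l$ for all $l$. By Lemma A.3 some rival has $r_j<q$, contrary to $\alpha_i(q)>0$.

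So such a rival $k$ exists, and Lemmas B.3 and A.2(c) give
$$u_i\le u_k=r_k\le(r+c)(1+\omega).$$
By (2), some rival $j$ has $b_j(r)\le c$, so $q\le r_j\le r+c$ by Lemma A.2(a). With Lemma A.2(b) and (3),
$$\frac{q-r}q\,u_i\le\frac c{r+c}\,u_i\le c(1+\omega)\le c\nu\le r\sigma .$$
Put $y=\mu\alpha_i(q)/s_i$. Then $u_i\ge r(1+y)$ by (5), so the deviation profit divided by $s_i$ is at most
$$q(1-\sigma+y)\le q\,(u_i/r-\sigma)\le u_i .\qquad∎$$

### B.4 Existence

**Lemma B.7.** A consistent profile exists. If the sizes converge to positive limits, any weak limit of consistent profiles is consistent for the limit sizes.

*Proof.* For $\kappa>0$, smooth the capped game by giving seller $i$ the share $e^{-p_i/\kappa}/\sum_le^{-p_l/\kappa}$ of the shoppers. Map a profile $F$ to the set of profiles in which each $i$ mixes over her best replies to $F$ in $[0,P_i(F)]$.

Payoffs and caps are continuous, so this correspondence has a closed graph and nonempty convex values. The set of profiles is convex and weakly compact. By the Fan–Glicksberg theorem [4, 5], such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. Call it $F^\kappa$.

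The passage to the limit uses the continuity of total profit, as in [3, 13]. Let $\kappa\to0$ along a sequence on which $F^\kappa\to F$ weakly and profits converge to $\hat\pi_i$. Then $F_i$ is supported in $[0,P_i(F)]$.

Let $v_i$ be the supremum of seller $i$'s capped payoffs against $F$. Since $\alpha_i$ is left continuous, it suffices to take this supremum over prices $p<P_i(F)$ at which no rival has a mass point. Each such price is eventually feasible, and its payoff converges. So $\hat\pi_i\ge v_i\ge\pi_i(F)$.

At any prices, total profit in the smoothed game is within $\kappa\ln n$ of the continuous function $\sum_is_ip_i+\mu\min_ip_i$. Hence $\sum_i\hat\pi_i=\sum_i\pi_i(F)$, and so $\pi_i(F)=v_i$ for every $i$.

The same argument without smoothing proves the second claim. ∎

This completes the proof of Theorem 2.

## Appendix C. Proofs for Similar Sizes

### C.1 The Highest Rejected Price

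This subsection holds for any sizes.

**Lemma C.1.** In any equilibrium, inequality (5) holds and $\ell_j\ge\pi_j\ge s_jP_j\ge s_jc$ for all $j$. With probability one, no buyer ends with a tie for the lowest price he has seen, and no searcher leaves his first seller $j$ at a price $p_j\le r_j$.

*Proof.* A seller keeps her own searchers at prices below $P_j$, which gives (5). Total demand is one, so $\ell_j\ge\pi_j$.

Fix the rivals' prices and a buyer's order of visits. Suppose that when $j$ charges $p$, he sees her price and no lower one. Then he buys from $j$ when she charges any $p'<p$. Indeed, he reaches her as before, and afterwards continues only if $R_A\le p'$, in which case he would also have continued at $p$.

So a seller who loses ties with positive probability gains by undercutting. If a positive mass of searchers leave $j$ at a mass point $r_j$, they break even, so a positive mass of them find a lower price. Undercutting $r_j$ keeps these buyers and loses none, so it is again profitable. ∎

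Now take an inefficient equilibrium. By Lemma C.1, the set $X=\{l:\bar p_l>r_l\}$ is nonempty, and only searchers who start in $X$ make a second visit. Let $q=\max_{l\in X}\bar p_l$.

- If some seller in $X$ has a mass point at $q$, call her $i$, and call a price *high* if it exceeds $q$.
- Otherwise take any $i\in X$ with $\bar p_i=q$, and call a price *high* if it is at least $q$.

Let $a_j$ be the probability that $p_j$ is high, and let $J=\{j:a_j>0\}$. Then $J\cap X=\emptyset$. Use the notation of Appendix A for the plan of $i$, and put
$$\delta=q-r>0,\qquad y=\frac\mu{s_i}\prod_{j\ne i}a_j .$$

Go through the rivals of $i$ in the random order of visits until the unvisited set has $R_A\ge q$. The *return event* is that all prices met are high. Let $\rho$ be its probability and $\lambda=1-\rho$. Let $\eta_j$ be the probability that it occurs with $j$ visited first. On the return event the plan does not switch, so $\lambda\ge\sigma$.

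**Lemma C.2.** We have
$$r(1+y)\le u_i\le q(\rho+y). \tag{7}$$
Every $j\in J$ has $u_j=P_j\ge q$, and for almost every $p\in(r,P_j)$,
$$p\,G_i(p)\,s_i\,\frac{\eta_j+y}{a_j}\ \le\ s_j(P_j-p). \tag{8}$$

*Proof.* The lower bound in (7) follows from (5) at $r$.

If $i$ has a mass point at $q$, there are no ties, so at $q$ she sells only to buyers whose other observed prices are all high. This excludes searchers who started elsewhere, and leaves a mass of at most $s_i(\rho+y)$.

Otherwise take optimal prices $p$ increasing to $q$. The mass of searchers who start elsewhere and buy from $i$ is at most $\sum_{l\in X\setminus i}s_lG_l(p)$, which tends to zero. For $p$ close to $q$, no $R_A$ lies in $[p,q)$. So her other sales are in the limit at most $s_i(\rho+y)$. This proves (7).

At a high price, $j\in J$ sells only to her own searchers. Since $j\notin X$, this gives $u_j\le P_j$, and (5) gives equality.

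The left side of (8) is zero for $p>q$. Let $j$ charge $p\in(r,q)$, so that she keeps her own searchers, and suppose that $p_i>p$. She then wins the shoppers with probability at least $\prod_{l\ne i,j}a_l$. A searcher from $i$ who visits her next continues only while $R_A\le p<q$. So she wins each searcher from $i$ with probability at least $\eta_j/a_j$. Her profit cannot exceed $s_jP_j$, which is (8). ∎

From (7) and (3),
$$\delta(\rho+y)\ge r\lambda\ge r\sigma\ge c. \tag{9}$$
So $J$ is nonempty. Since $s_i(\rho+y)\le1$, we also have $\delta\ge s_ic$.

### C.2 Proof of Theorem 3

Suppose that $\max_lw_l\le(1+\varepsilon)\min_lw_l$ with $0\le\varepsilon\le1$, and that an inefficient equilibrium exists. Put $m=n-1$ and $h=|J|$. All constants, including those in $O(\varepsilon)$, depend only on $n,\mu,c,M$. For equal sizes the error terms vanish.

We have $c\le r<q\le M$, and $y$ is bounded. By Section C.1 and (3), the quantities $s_j$, $L$, $\delta$, $\sigma$ and $\theta_j$ are bounded below by positive constants.

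From now on, $\beta_j$ denotes the probability that the plan visits $j$ and does not switch to another seller. Then $\sigma-\sigma_j+\beta_j\ge\theta_j$, and Lemma A.1(b) gives, for $j\in J$,
$$\Gamma_j\ge(P_j-r)(\sigma-\sigma_j)+\beta_jb_i(P_j)-O(\varepsilon). \tag{10}$$
In each of three cases we obtain a contradiction for all sufficiently small $\varepsilon$.

**Case 1: $2\le h<m$.** Here $y=0$, so (7) gives $q\rho\ge r$, that is, $\delta\ge q\lambda$. By (10) and $\Gamma_j\le(r-L)\sigma_j$, we have $(q-L)\sigma_j\ge\delta\sigma-O(\varepsilon)$ for $j\in J$. Summing over $J$ gives
$$h\lambda\le1-L/M+O(\varepsilon). \tag{11}$$

The return event fails if the first visit is outside $J$, so $\lambda\ge(m-h)/m-O(\varepsilon)$. If $h\le m-2$, then $h(m-h)\ge m$, contrary to (11). So $h=m-1$, $m\ge3$, and exactly one rival $k$ is outside $J$.

Suppose that $R_{-ij}<q$ for some $j\in J$. The return event then also fails when $j$ comes first and $k$ second. So
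$$\lambda\ge\frac1m+\frac1{m(m-1)}-O(\varepsilon)=\frac1h-O(\varepsilon),$$
again contrary to (11).

Thus $R_{-ij}\ge q$ for all $j\in J$. The plan stops after a first visit in $J$, so $\theta_k=1/m+O(\varepsilon)$. Summing Lemma A.1(a) over $J$ with $x=q$, and using (3), gives
$$c\theta_k\ge c\theta_k-\Gamma_k=\sum_{j\in J}(\Gamma_j-c\theta_j)\ge(h-1)\delta\sigma .$$
By (9), $\delta\sigma\ge c\lambda/\rho\ge c/(m-1)-O(\varepsilon)$. Hence $1/m\ge(m-2)/(m-1)-O(\varepsilon)$. This is false for $m\ge3$ and small $\varepsilon$.

**Case 2: $1=h<m$.** Let $J=\{j\}$. Again $y=0$ and $q\rho\ge r$. Since $\rho>0$, the return event is exactly that $j$ comes first and has a high price. So
$$\eta_j=\rho=a_j\Bigl(\frac1m+O(\varepsilon)\Bigr),\qquad a_j\ge\frac cM,\qquad P_j\ge q\ge \frac{mr}{a_j}-O(\varepsilon).$$

As $m\ge2$, the interval $[mP_j/(m+1),P_j]$ lies above $r$ for small $\varepsilon$. Almost everywhere on it, (8) gives
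$$1-G_i(p)\ge m+1-mP_j/p-O(\varepsilon).$$
The function $m+1-mP_j/p$ is concave and rises from $0$ to $1$ on this interval. Therefore
$$b_i(P_j)\ge\frac{P_j}{2(m+1)}-O(\varepsilon)\ge\frac r{3a_j}-O(\varepsilon).$$

The same lower bound $r/(3a_j)-O(\varepsilon)$ holds for $P_j-r$. So (10) gives $\Gamma_j\ge\theta_jr/(3a_j)-O(\varepsilon)$. But (3) gives $\Gamma_j\le\theta_jr(1-a_j)$. Since $1/(3a)-(1-a)\ge1/12$ on $(0,1]$, this is a contradiction.

**Case 3: $h=m$.** Now $X=\{i\}$, so no searcher comes to $i$ from another seller. Hence $\pi_i\le\ell_i(s_i+\mu\alpha_i(\ell_i))$. Applying (5) to a rival $j$ at $\ell_i\le P_j$ gives $P_j=u_j\ge u_i-O(\varepsilon)$.

If $y\ge\lambda$, then $u_i\ge r(1+\lambda)$ by (7). If $y<\lambda$, then $\rho+y<1$, and $q\ge r(1+\lambda)$ by (9). In both cases $P_j-r\ge r\sigma-O(\varepsilon)$. So
$$d:=\min\Bigl\{r\sigma,\ \min_{j\ne i}(P_j-r)\Bigr\}=r\sigma-O(\varepsilon).$$

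*Two sellers.* Here $\sigma_j=\sigma$, $\beta_j=1$ and $s_i(\eta_j+y)/a_j=1-s_j$. For small $\varepsilon$ we have $s_j\le1/2$, so (8) gives $G_i(p)\le2s_j(P_j-p)/r$. Integrating over $[P_j-d,P_j]$ and using (10),
$$\Gamma_j\ge d-s_jd^2/r-O(\varepsilon)\ge r\sigma(1-s_j)-O(\varepsilon).$$
But $\ell_j\ge s_jq$ by Lemma C.1, so $\Gamma_j\le(r-s_jq)\sigma$. Thus $s_j\delta\sigma\le O(\varepsilon)$, a contradiction.

*Three or more sellers.* Put $\zeta=(\lambda-y)^+$. We bound $\sum_j\Gamma_j$ from both sides.

For the upper bound, only rivals with $\ell_j<r$ matter. Such a rival receives outside searchers from $i$ alone, and $i$ can charge $\ell_j$ herself. So
$$\pi_j\le\ell_j\bigl(s_j+s_i+\mu\alpha_j(\ell_j)\bigr)\le s_j\ell_j+\pi_i .$$
With $u_j\ge q$, (7) and $\ell_j\ge0$, this gives $\ell_j\ge q\zeta-O(\varepsilon)$. Therefore
$$\ell_j=\frac rq\ell_j+\frac\delta q\ell_j\ge r\zeta+\frac{\delta L}M-O(\varepsilon),$$
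and (3) yields
$$\sum_j\Gamma_j\le r\sigma(1-\zeta)-\frac{\sigma\delta L}M+O(\varepsilon). \tag{12}$$

For the lower bound, let $v_j$ be $\sigma_j$ plus the probability that the plan visits $j$ first and does not switch. Then
$$\eta_j\le v_j\le\beta_j,\qquad \sum_jv_j=1,\qquad \sum_j(v_j-\eta_j)=\lambda .$$
Put $e_j=\min\{v_j,\eta_j+y\}$. Since $\sum_j(v_j-\eta_j-y)^+\le(\lambda-y)^+$, we have $\sum_je_j\ge1-\zeta$.

By (8), $e_jG_i(p)\le(P_j-p)/r+O(\varepsilon)$ for almost every $p\in(r,P_j)$. Hence
$$\beta_jb_i(P_j)\ge e_j\int_{P_j-d}^{P_j}(1-G_i(p))\,dp\ge e_jd-\frac{d^2}{2r}-O(\varepsilon).$$
Summing (10) over the $m$ rivals gives
$$\sum_j\Gamma_j\ge(m-1)d\sigma+(1-\zeta)d-\frac{md^2}{2r}-O(\varepsilon)=r\sigma(1-\zeta)+r\sigma^2\Bigl(\frac m2-1\Bigr)-O(\varepsilon).$$
As $m\ge2$, this contradicts (12) for small $\varepsilon$. ∎
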